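# Unsafe knowledge with boundedly many points of view

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chromatic hypergraph, an agent has at most one point of view in each world, and the logic of its unsafe knowledge is KB4. We determine this logic when an agent may have up to $k$ points of view. Its frames are characterized by a greatest fixed point condition on cliques, which yields a complete axiomatization for every $k$. For $k=2$, the finite connected frames of one agent are the line graphs of multigraphs and one exceptional family, and finitely many axioms suffice. For $k\ge 3$, no set of axioms of bounded modal depth generates it as a normal modal logic, and recognizing its finite frames is EXPTIME-complete. The same results hold for the logic whose only modality is "everybody knows", in a group of $k$ agents with S5 knowledge.

## 1 Introduction

Goubault, Kniazev and Ledent [8] interpret epistemic logic in chromatic hypergraphs, whose vertices are points of view of agents and whose hyperedges are worlds. They split knowledge into two modalities: $\mathsf A_a$ ranges over the views of agent $a$ in a world, and $\mathsf K_a$ ranges over the worlds containing a view. The composite

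$$\Box_a\Phi:=\mathsf A_a\mathsf K_a\Phi$$

is called *unsafe knowledge*. They prove that its logic is $\mathsf{KB4}_n+\mathsf{NE}$, where $\mathsf{NE}$ says that some agent is alive.

**Several points of view.** The same paper suggests letting an agent have several views in one world [8, §4.3]. Its example is a process that is given access to one of two memory cells, so that each state of the memory carries two views of that process. With $k$ cells there are $k$ views. What is the logic of unsafe knowledge under such a bound?

Axiom 4 is lost, since sharing a view is no longer transitive. But the bound remains visible. Among $k+1$ worlds accessible from the current one, two must share a view, so the following formula is valid:

$$\neg\bigwedge_{i=0}^{k}\Diamond_a\Big(p_i\wedge\Box_a\bigwedge_{j\neq i}\neg p_j\Big).$$

Fix a bound $k_a\geq1$ for each of finitely many agents. Let $\mathsf U_{\mathbf k}$ be the logic of unsafe knowledge under the bounds $\mathbf k=(k_a)_a$. Throughout, axiomatizations are as normal modal logics, with modus ponens, necessitation and substitution as the only rules.

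**Theorem 1.**

1. *If $k_a\le2$ for all $a$, then $\mathsf U_{\mathbf k}$ is finitely axiomatizable, and its frames are defined by one first-order sentence.*
2. *If $k_a\ge3$ for some $a$, then $\mathsf U_{\mathbf k}$ has no axiomatization of bounded modal depth, and deciding whether a finite frame validates $\mathsf U_{\mathbf k}$ is EXPTIME-complete.*

For a single agent with $k$ views, this is also the logic of "everybody knows" for $k$ ordinary S5 agents (Corollary 7). So that operator, taken alone, is finitely axiomatizable for two agents and not for three.

**From line graphs to atlases.** The accessibility relation of $\Box_a$ is the line graph of a hypergraph of rank at most $k_a$. Recognizing such graphs is in NP: one guesses a cover by cliques. Modal formulas, however, cannot distinguish a frame from its unravelling, and different copies of a world may split their neighborhood into views in different ways. We therefore replace clique covers by *atlases*, which are families of cliques in which every local choice can be continued forever. With three views, finding such continuations is as hard as an alternating computation in polynomial space.

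**Related work.** The closest results concern other group operators taken alone. Ågotnes and Wáng [2] axiomatize "somebody knows". Ding, Liu and Wang [6] relate that operator, which corresponds to the *safe* knowledge of [8], to hypergraphs. Ågotnes [1] gives a finite axiomatization of KD45 common belief for each number of agents. The usual axiomatizations of "everybody knows" use the individual modalities [7]. We know of no earlier one without them for a fixed number $k\ge2$ of S5 agents.

Takahashi [12] shows that the finite frames of a finitely axiomatizable elementary logic are recognizable in $\mathsf{AC}^0$. For three-dimensional product logics, which are undecidable, this problem is undecidable too [9]. Our EXPTIME-complete example is a fragment of the decidable logic $\mathsf{S5}_3$.

Describing line graphs by clique covers goes back to Krausz [10]. For $k=2$ we use a theorem of Bermond and Meyer [3]. Long chains are a known source of forbidden subgraphs in rank three [11], and Proposition 13 adapts that idea to atlases. Our axioms are variants of Jankov–Fine formulas; see [4] for these and for standard modal logic.

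**Plan of the paper.** Section 2 defines the logic and atlases, and Section 3 proves completeness. Sections 4 and 5 prove the two parts of Theorem 1. The two technical lemmas of the hardness proof are verified in the appendix.

## 2 The logic of unsafe knowledge

### 2.1 Syntax and semantics

Formulas are built from atoms with the Boolean connectives and the modalities $\Box_a$. We write $\Diamond_a$ for $\neg\Box_a\neg$.

**Definition 2.** A *$\mathbf k$-view hypergraph* consists of a set of worlds, a set of $a$-views for each agent $a$, and a relation saying which views belong to which worlds. Every view belongs to some world. Every world contains at least one view, and at most $k_a$ views of each agent $a$.

Atoms are evaluated at worlds. The formula $\Box_a\Phi$ holds at a world when $\Phi$ holds at all worlds sharing an $a$-view with it. The logic $\mathsf U_{\mathbf k}$ is the set of formulas valid in all $\mathbf k$-view hypergraphs.

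It contains the normal logic $\mathsf B$ with axioms

$$p\to\Box_a\Diamond_ap,\qquad \Diamond_a\top\to(\Box_ap\to p),\qquad \bigvee_a\Diamond_a\top .$$

In a *$\mathsf B$-frame*, each relation $R_a$ is symmetric and reflexive on its domain, and these domains cover the frame. The axioms are Sahlqvist, so the canonical frame of any consistent normal extension of $\mathsf B$ is a $\mathsf B$-frame. We regard $R_a$ as a graph $G_a$ on its domain. We write $N[v]$ for the set consisting of $v$ and its neighbors.

### 2.2 Atlases

**Definition 3.** Let $C$ be a clique of a graph and $v\in C$. Cliques $C_2,\dots,C_k$, not necessarily distinct, *complete $C$ at $v$* if they all contain $v$ and

$$C\cup C_2\cup\dots\cup C_k=N[v].$$

A family of cliques is *$k$-closed* if each member can be completed at each of its vertices by members. It is a *$k$-atlas* if it also covers all vertices.

Call a clique *good* if it lies in some $k$-closed family. The good cliques form the largest such family.

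**Lemma 4.**

1. *The traces of a $k$-closed family on an induced subgraph form a $k$-closed family.*
2. *Every edge lies in a member of every $k$-atlas. A connected graph with a nonempty good clique has a $k$-atlas.*
3. *A clique that is a union of good cliques is good.*
4. *Let $\mathcal K_0$ be the set of all cliques, and $\mathcal K_{t+1}$ the set of cliques that can be completed at each vertex by members of $\mathcal K_t$. In a graph with $\nu$ vertices, $\mathcal K_{2^\nu}$ is the set of good cliques.*
5. *A graph has a $k$-atlas if all its finite connected induced subgraphs do.*

*Proof.* For (1), take traces of completions. For (2), a completion at $v$ covers all neighbors of $v$. For (3), a completion of $C$ at $v$ also completes any larger clique. For (4), the sequence decreases, and it stabilizes at the largest $k$-closed family.

For (5), let $V$ be the vertex set. Every finite induced subgraph $F$ has an atlas, componentwise. Let $\mathcal K$ consist of the sets whose trace on every such $F$ is good in $F$. These sets are cliques. Fix $v\in C\in\mathcal K$. For finite $F\ni v$, consider the tuples whose traces are good in $F$ and complete $C\cap F$ at $v$. They form a nonempty closed subset of the compact space $(2^V)^{k-1}$, which shrinks as $F$ grows, by (1). A tuple in the intersection completes $C$ within $\mathcal K$. The same argument in $2^V$ gives a member of $\mathcal K$ through each vertex. ∎

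**Example 5.** Suppose that a family of cliques covers all vertices and edges, with each vertex in at most $k$ members. Then it is a $k$-atlas. We call it a *$k$-cover*. The $a$-views of a $\mathbf k$-view hypergraph give a $k_a$-cover of $G_a$. The graphs with a 2-cover are the line graphs of multigraphs.

Call a graph a *cocktail graph* if each component of its complement is a single vertex or is complete bipartite. A maximal clique consists of the single vertices and one side of each other component. These cliques form a 2-atlas: to complete one at $v$, switch sides in all components not containing $v$.

The cocktail graph $K_{1,2,2,2}$ has no 2-cover. Indeed, write $x_ix_i'$ for its non-edges. The two cliques at the apex split the other vertices into, say, $x_1x_2x_3$ and $x_1'x_2'x_3'$. The second clique of $x_1$ contains $x_2'$ and $x_3'$. Being the second clique of $x_2'$, it also contains $x_3$, which is impossible.

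**Proposition 6.** *A $\mathsf B$-frame in which each $G_a$ has a $k_a$-atlas is a bounded morphic image of the frame of a $\mathbf k$-view hypergraph. The $a$-views can moreover be numbered $1,\dots,k_a$ so that a world with an $a$-view has exactly one of each number.*

*Proof.* We build a forest whose worlds are labelled by points of the frame and whose views are labelled by members of the atlases. Start with one world for each point.

Process each world $e$, with label $w$, for each agent $a$ with $w\in G_a$. If $e$ was created inside an $a$-view, let $C$ be the label of that view. Otherwise give $e$ a new $a$-view, numbered 1 and labelled by any member $C\ni w$. Complete $C$ at $w$ by $C_2,\dots,C_{k_a}$, and give $e$ new $a$-views with these labels and the remaining numbers. In each new view, with label $D$, create one new world for each label in $D\setminus\{w\}$.

The worlds sharing an $a$-view with $e$ have exactly the labels in $N[w]$. So the labelling is a surjective bounded morphism. ∎

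**Corollary 7.** *For one agent with bound $k$, the logic $\mathsf U_k$ is the logic of the operator $\Box\Phi=K_1\Phi\wedge\dots\wedge K_k\Phi$ over $\mathsf{S5}_k$ models.*

*Proof.* The equivalence classes of an $\mathsf{S5}_k$ model are the views of a $k$-view hypergraph. Conversely, apply Proposition 6 to the frame of a $k$-view hypergraph. In the result, the views with each given number partition the worlds. ∎

## 3 Axiomatics

A *$k$-obstruction* is a finite connected graph with no $k$-atlas. Given one, $F$, with $\nu$ vertices, take an atom $p_v$ for each vertex. Using neighborhoods in $F$, put

$$\theta^0_v=p_v\wedge\Box_a\bigwedge_{u\notin N[v]}\neg p_u,\qquad
\theta_v^{d+1}=\theta^0_v\wedge\bigwedge_{u\in N[v]}\Diamond_a\theta^d_u,\qquad
\alpha^a_F=\bigwedge_{v\in F}\neg\theta_v^{\nu2^\nu}.$$

By induction, $\theta_v^{d+1}$ implies $\theta_v^d$.

**Proposition 8.** *If $F$ is a $k_a$-obstruction, then $\alpha_F^a\in\mathsf U_{\mathbf k}$.*

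*Proof.* Fix a model. For an $a$-view $X$, let $X_d$ be the set of $v\in F$ such that $\theta^d_v$ holds in some world containing $X$. These sets are cliques of $F$, and they decrease with $d$. We show by induction on $t$ that every $X_{\nu t}$ is contained in a member of $\mathcal K_t$. This is clear for $t=0$.

For the step, we may assume that $X_{\nu(t+1)}$ is nonempty. By counting, $X_d=X_{d+1}=:C$ for some $\nu t\le d<\nu(t+1)$. Given $v\in C$, take a world containing $X$ where $\theta_v^{d+1}$ holds. List its $a$-views as $X,X^2,\dots,X^{k_a}$, with repetitions if needed. The cliques $C,X^2_d,\dots,X_d^{k_a}$ contain $v$ and cover $N[v]$. By induction each $X^i_d$ extends to a member of $\mathcal K_t$. Hence $C\in\mathcal K_{t+1}$.

If $\theta_v^{\nu2^\nu}$ held in a world, that world would have an $a$-view $X$ with $v\in X_{\nu2^\nu}$. Then $F$ would have an atlas by Lemma 4(4) and (2). ∎

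**Theorem 9.** *For each $a$, let $\mathcal F_a$ be a set of $k_a$-obstructions such that every $k_a$-obstruction contains an induced copy of a member of $\mathcal F_a$. Then*

$$\mathsf U_{\mathbf k}=\mathsf B+\{\alpha^a_F: a\text{ an agent},\ F\in\mathcal F_a\}.$$

*A frame validates $\mathsf U_{\mathbf k}$ if and only if it is a $\mathsf B$-frame and each $G_a$ has a $k_a$-atlas.*

*Proof.* Frames with atlases validate $\mathsf U_{\mathbf k}$ by Proposition 6. If $G_a$ has no atlas, it contains an induced $F\in\mathcal F_a$ by Lemma 4(5). Make each $p_v$ true exactly at $v$. Then every $\theta^d_v$ holds at $v$, which refutes $\alpha_F^a$.

The axioms are sound by Proposition 8. For completeness, it suffices to show that the graphs of their canonical frame have atlases. Otherwise some $F\in\mathcal F_a$ is induced on maximal consistent sets $(\Delta_v)_{v\in F}$. For $u\notin N[v]$, choose $\psi_{vu}\in\Delta_u$ with $\Box_a\neg\psi_{vu}\in\Delta_v$. Substitute $\bigwedge_v\psi_{vu}$ for $p_u$. By induction on $d$, the resulting instance of $\theta^d_v$ belongs to $\Delta_v$. This contradicts an instance of $\alpha^a_F$. ∎

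## 4 Two points of view

The two families of Example 5 are the only ones.

**Theorem 10.** *A finite connected graph has a 2-atlas if and only if it is the line graph of a multigraph or a cocktail graph.*

*Proof.* Suppose that the graph has a 2-atlas. The maximal good cliques form an atlas $\mathcal M$. By Lemma 4(3), the union of two distinct members is never a clique. If $\mathcal M$ is a 2-cover, we are done.

Otherwise some vertex $u$ lies in three members. Choose $A,B\in\mathcal M$ containing $u$ with $A\cup B=N[u]$. Choose a member $C\ni u$ different from both, and let $D\in\mathcal M$ complete it at $u$.

An endpoint of a non-edge inside $N[u]$ lies in exactly one of $A,B$ and in exactly one of $C,D$. So these non-edges are of two types: those joining $A\cap C$ to $B\cap D$, and those joining $B\cap C$ to $A\cap D$. Let $P$ and $Q$ be the respective sets of endpoints. They are disjoint. They are nonempty, because neither $C\cup B$ nor $C\cup A$ is a clique.

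Let $t\notin N[u]$ have a neighbor $v\in N[u]$. We claim that $t$ is adjacent to all of $P\cup Q$. By symmetry, assume $v\in A\cap C$. Since $A$ and $C$ are good, $N[v]\setminus A$ and $N[v]\setminus C$ are cliques. Both contain $t$, and together they contain $Q\subseteq(C\setminus A)\cup(A\setminus C)$. So $t$ is adjacent to all of $Q$. Repeating the argument with $v\in Q$ gives adjacency to all of $P$.

No vertex is at distance 3 from $u$. Otherwise it would form, with a non-edge in $P$, three pairwise non-adjacent neighbors of such a $t$. Hence no non-edge leaves $P$ or $Q$, and the complement has at least two components with an edge. Each component lies in the neighborhood of a vertex of another. It is therefore covered by two cliques of the graph, and so is bipartite.

Suppose that some component with an edge is not complete bipartite. Then it contains an induced path $v_1v_2v_3v_4$ of the complement. Take an edge $yy'$ of another component, and restrict the atlas to these six vertices. The two cliques covering $N[y]$ must be $\{y,v_1,v_3\}$ and $\{y,v_2,v_4\}$. The clique completing the first at $v_1$ contains $v_1,v_4,y'$, so it misses $v_2$ and $v_3$. Its completion at $y'$ must then contain the non-edge $v_2v_3$, a contradiction. ∎

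Bermond and Meyer [3] proved that the finite line graphs of multigraphs are characterized by finitely many forbidden induced subgraphs. Let $\beta$ be the largest number of vertices of these subgraphs.

**Corollary 11.** *Every 2-obstruction contains an induced 2-obstruction with at most $\beta+8$ vertices.*

*Proof.* A 2-obstruction $F$ contains a connected induced subgraph $F_0$, with at most $\beta$ vertices, that has no 2-cover. Since $F$ is not a cocktail graph, its complement contains a triangle or an induced four-vertex path.

If every vertex is within distance 2 of $F_0$, add these three or four vertices to $F_0$, with one connecting vertex each. Otherwise add a shortest path from $F_0$ to a vertex at distance 3. Its complement is again a four-vertex path. In both cases we get a connected induced subgraph that belongs to neither family of Theorem 10. ∎

Every 1-obstruction contains an induced three-vertex path, which is itself a 1-obstruction. So if all $k_a\le2$, Theorem 9 applies with finite sets $\mathcal F_a$. The frames are then the $\mathsf B$-frames that omit finitely many induced subgraphs. This proves Theorem 1(1).

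## 5 Three points of view

Fix an agent with bound $k\ge3$. We regard graphs as frames in which only this agent is alive. Let $G^+$ be obtained from $G$ by attaching $k-3$ pendant vertices to every vertex.

**Lemma 12.** *$G$ has a 3-atlas if and only if $G^+$ has a $k$-atlas.*

*Proof.* Adding the pendant edges to a 3-atlas of $G$ gives a $k$-atlas of $G^+$. Conversely, keep the members of a $k$-atlas that lie in $G$. A completion of such a member uses $k-3$ pendant edges, and so at most two cliques of $G$. The kept members therefore form a 3-closed family. It covers all edges of $G$, and we add singletons for isolated vertices. ∎

### 5.1 Axioms of unbounded depth

**Proposition 13.** *$\mathsf U_{\mathbf k}$ has no axiomatization of bounded modal depth.*

*Proof.* Let $G$ consist of a path $c_0\dots c_{n+2}$, edges $x_tc_{t+1}$ for $0\le t\le n$, and cliques

$$B_t=\{b_t,c_t,x_t,x_{t-2}\}\qquad(1\le t\le n+1),$$

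where $x_{-1}$ and $x_{n+1}$ are omitted.

Suppose that $G$ has a 3-atlas. Some member contains $c_0,c_1$, and it misses $x_0$. Assume that a member contains $c_t,c_{t+1}$ and misses $x_t$, where $t\le n$. Complete it at $c_{t+1}$. Since $c_t,c_{t+2},b_{t+1}$ are pairwise non-adjacent, one new clique contains $b_{t+1}$ and the other contains $c_{t+2}$. The vertex $x_t$ is not adjacent to $b_{t+1}$, so it lies in the second one. If $t<n$, this clique misses $x_{t+1}$ and we continue. For $t=n$ we have a contradiction, as $x_n$ and $c_{n+2}$ are not adjacent.

On the other hand, $G-x_n$ has a 3-cover. It consists of the traces of the $B_t$, the two end edges of the path, and the triangles $\{x_t,c_{t+1},c_{t+2}\}$ for $t<n$. Likewise $G-x_0$ has one, using the triangles $\{x_t,c_t,c_{t+1}\}$ for $t>0$.

The distance from $x_0$ to $x_n$ is at least $n/2$. So for $d\geq1$ and $n>4d$, every ball of radius $d$ in $G^+$ lies in $(G-x_0)^+$ or $(G-x_n)^+$, and has a $k$-atlas. Thus $G^+$ validates all formulas of $\mathsf U_{\mathbf k}$ of depth at most $d$, but does not validate $\mathsf U_{\mathbf k}$. ∎

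### 5.2 A game on bits

By Theorem 9 and Lemma 4(4), the finite frames of $\mathsf U_{\mathbf k}$ are recognizable in exponential time. By Lemma 12, it remains to prove that the existence of a 3-atlas is EXPTIME-hard.

A *game* consists of a finite set $J$ and a list of *rules* $(P,Q,M)$ of subsets of $J$. Positions are subsets $\pi\subseteq J$. A rule is *enabled* at $\pi$ if $P\subseteq\pi$ and $Q\cap\pi=\varnothing$. The *winning* positions form the largest set such that, for each of its positions $\pi$ and each rule enabled at $\pi$, it contains $\pi\triangle\{j\}$ for some $j\in M$.

**Lemma 14.** *Deciding whether $\varnothing$ is winning is EXPTIME-hard, even for games satisfying:*

- **(G1)** *Exactly one rule is enabled at $\varnothing$, and its set $M$ is a singleton.*
- **(G2)** *If $\varnothing$ is winning, so is every position with at most two elements.*
- **(G3)** *If two different rules are enabled at $\pi$, and $j\ne j'$ belong to their respective sets $M$, then no rule is enabled at $\pi\triangle\{j,j'\}$.*

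*Proof.* EXPTIME is alternating polynomial space [5]. Take an alternating machine with a binary tape of polynomial length, initially zero, and the input built into its states. Assume that it always halts and moves its head at each step. Accepting states are universal, rejecting states are existential, and neither has transitions. A *control* is a state together with a head position. A *transition* specifies source and target controls and the symbols read and written.

Let $J$ consist of the cells, the controls, the transitions and three flags. Starting from $\varnothing$, four rules, each enabled at exactly one position, add the flags one by one and then the initial control. Every other rule requires all three flags. It also specifies exactly which controls and transitions are present, and it may test the scanned cell:

- At an existential control $\{\gamma\}$, one rule has all applicable transitions as its set $M$. At a universal control, there is one rule for each applicable transition.
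- At $\{\gamma,\tau\}$, with $\gamma$ the source of $\tau$, remove $\gamma$.
- At $\{\tau\}$, toggle the cell if it differs from the symbol to be written. Otherwise add the target $\gamma'$.
- At $\{\tau,\gamma'\}$, remove $\tau$.

Then $\varnothing$ is winning exactly when the machine accepts, and (G1) holds. A position with at most two elements lies on the initial forced path or enables nothing, which gives (G2). Two rules are enabled together only at a universal control. Adding two transitions there disables all rules, which gives (G3). ∎

Fix such a game. Let $\Omega=J\cup\{r,q,q',q''\}$, with four new elements. A *state* is a map $\sigma:\Omega\to\{0,1\}$. We write $\sigma^I$ for $\sigma$ with the bits in $I$ flipped, and $\bar\sigma=\sigma^\Omega$. A state is *free* if $r$ has the same value as one of $q,q',q''$. Otherwise it *encodes* the position $\{j\in J:\sigma(j)=\sigma(r)\}$. The state $\iota$, equal to 1 only at $r$, encodes $\varnothing$.

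The *clause* of a rule $(P,Q,M)$ is the following list of *patterns*:

$$\{r,q\},\ \{r,q'\},\ \{r,q''\};\quad \{j,q\}\ (j\in P);\quad \{j,r\}\ (j\in Q);\quad \{j\}\ (j\in M).$$

If $\sigma$ encodes $\pi$, the rule is enabled at $\pi$ exactly when $\sigma$ is constant on none of its two-element patterns.

We order each clause as $I_1,\dots,I_n$, where $n$ depends on the clause. For the rule enabled at $\varnothing$, the last pattern is its singleton. For every other rule, the last pattern is some $\{j,q\}$ with $j\in P$. We then repeat the list, putting $I_{n+l}=I_l$ for $1\le l\le n$.

Let $\mathcal W$ be the set of states that are free or encode a winning position. It is closed under $\sigma\mapsto\bar\sigma$. A *plan* for $\sigma\in\mathcal W$ is a set $\mathcal P$ of patterns such that:

- $\mathcal P$ meets every clause, and $\sigma$ is constant on each member of $\mathcal P$;
- $\sigma^I\in\mathcal W$ for all $I\in\mathcal P$, and $\sigma^{I\cup I'}\in\mathcal W$ for all disjoint $I,I'\in\mathcal P$.

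**Lemma 15.** *Suppose that $\varnothing$ is winning.*

1. *Let $\sigma$ be constant, and let $I,I'$ be disjoint sets, each empty, a singleton or a pattern. Then $\sigma^{I\cup I'}\in\mathcal W$. In particular, the set of all patterns is a plan for $\sigma$.*
2. *Every state in $\mathcal W$ has a plan. If $\sigma$ is constant and $I$ is a pattern, then $\sigma^I$ has a plan containing $I$.*
3. *The last patterns of the clauses form a plan for $\iota$, and for the state equal to 1 only at $q'$.*

*Proof.* (1) At most two of $q,q',q''$ are flipped. So the result is free unless $r$ is flipped and none of them is. In that case it encodes a position with at most two elements, and (G2) applies.

(2) For a free state, take one of $\{r,q\},\{r,q'\},\{r,q''\}$ on which it is constant. Otherwise, take a winning toggle for each enabled rule, and a constant pattern $\{j,q\}$ or $\{j,r\}$ for each other rule. Consider flipping one chosen pattern, or two disjoint ones. If $r$ is flipped, it becomes equal to $q'$. If $q$ is flipped and $r$ is not, these two become equal. If only singletons are flipped, use their choice or (G3). For the second claim, add $I$ to any plan and use (1).

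(3) For $\iota$, this is a plan of the form just built, by (G1). For the other state, the last patterns avoid $r,q',q''$. So it is constant on them, and $r$ stays equal to $q''$. ∎

### 5.3 The reduction

We define a graph $G$ by listing its non-edges, called *conflicts*. Its vertices are $m,h_1,h_2,h_3$ and those of two cliques $V_0,V_1$:

- for each $j\in\Omega$, *literals* $j^0\in V_0$ and $j^1\in V_1$;
- *readers* $s,e\in V_0$, with $I(s)=\Omega\setminus\{r\}$ and $I(e)=\{r,q'\}$;
- for each clause, *gates* $u_1,\dots,u_{2n}\in V_0$ and readers $w_1,\dots,w_{2n}\in V_0$, with $I(w_l)=I_l$;
- for each clause, vertices $g,c_0,\dots,c_{2n}\in V_0$ and $b_0,d_0,\dots,b_{2n},d_{2n}\in V_1$.

We omit the clause from the notation. We write $u_{2n+1}$ for $e$, which is not a gate, and put $I(z)=\varnothing$ when $z$ is not a reader. Let $L$ consist of the literals and all vertices $g$ and $c_l$. Let $Z=(V_0\cup V_1)\setminus L$. The conflicts are as follows, for $1\le l\le2n$.

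| Vertex | Conflicts with |
|---|---|
| $j^0$ | $j^1$ |
| a reader $y$ | $j^1$ for $j\in I(y)$ |
| $b_0$ | $g,\ u_1,\ c_0$ |
| $d_0$ | $c_0,\ e$ |
| $b_l$ | $u_l,\ w_l,\ c_l$ |
| $d_l$ | $c_l,\ u_{l+1}$ |
| $m$ | all of $L$ |
| $h_i$ | $h_{i'}$ for $i'\ne i$ |

Informally, at a vertex of $Z$ one of the three cliques is spent on $m$. The other two must share the literals, and so they transmit a state. Completing at a reader flips its bits. The gates force some reader of each clause to appear.

**Proposition 16.** *If $G$ has a 3-atlas, then $\varnothing$ is winning.*

*Proof.* Call a member $K$ of the atlas *live* if it contains a literal. Completing at that literal shows that $K$ contains some $h_i$.

For $z\in K\setminus L$, complete $K$ at $z$ by $K'$ and $T$, named so that $m\in T$. We call this *moving at $z$*. Then $L\cap N[z]\subseteq K\cup K'$. Moving at $h_i$ shows that $K$ contains exactly one literal of each bit, and so has a state $\sigma$. After a move at any $z$, the clique $K'$ is live and has state $\overline{\sigma^{I(z)}}$. Indeed, it contains the opposite literals outside $I(z)$, and both states vanish on $I(z)$.

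A member containing the edge $sr^1$ has state $\iota$. It therefore suffices to show that the positions encoded by live members have the closure property that defines winning positions.

Fix a live member whose state $\sigma$ encodes $\pi$, and a rule enabled at $\pi$. Call a member a *$\sigma$-clique* if it is live with state $\sigma$ or $\bar\sigma$. Moves at non-readers lead from $\sigma$-cliques to $\sigma$-cliques, and no $\sigma$-clique contains $e$. We use the following fact.

(†) *If a $\sigma$-clique misses $b_l$ and $c_l$, then every vertex in conflict with $b_l$ lies in a $\sigma$-clique.*

To see this, move at $h_i$. Then $c_l\in K'$, so $b_l\in T$. Hence the vertices in conflict with $b_l$ lie in $K\cup K'$.

Now move at $h_i$ from any $\sigma$-clique. Since $e\in T$, the vertex $d_0$ lies in a $\sigma$-clique. Moving at $d_0$ gives a $\sigma$-clique containing both $d_0$ and $g$. It misses $b_0$ and $c_0$, so by (†) the gate $u_1$ lies in a $\sigma$-clique.

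Suppose that a gate $u_l$ lies in a $\sigma$-clique, and move at $u_l$. If $d_l\in T$, then $u_{l+1}\in K\cup K'$. Otherwise a $\sigma$-clique contains $u_l$ and $d_l$, and (†) puts $w_l$ in a $\sigma$-clique. Since $u_{2n+1}=e$, the second case occurs for some $l$.

Then $\sigma$ is constant on $I_l$. As the rule is enabled, $I_l=\{j\}$ with $j\in M$. Moving at $w_l$ gives a live member encoding $\pi\triangle\{j\}$. ∎

For the converse, we must complete cliques at all their vertices, including those not used above. Assume that $\varnothing$ is winning, and work in $G_0=G-\{h_1,h_2,h_3\}$. Introduce a symbol $*$, regarded as belonging to every clique, with $N[*]=G_0$ and $I(*)=\varnothing$.

For $z\in V_i$, the *star* $S_z$ is the clique $\{z\}\cup(N[z]\cap V_{1-i})$, together with the literals $j^0$ for $j\in I(z)$, and with $g$ if $z=c_0$. Thus

$$V_i\cup S_z=N[z]\setminus\{m\}.$$

Consider a clique $K\subseteq V_0\cup V_1$ whose literals form a state $\sigma\in\mathcal W$. Equip it with a plan $\mathcal P$ for $\sigma$ and a *pivot* $p\in K\cup\{*\}$.

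In a clause, an index $l\in\{1,\dots,2n\}$ is *chosen* if $I_l\in\mathcal P$. A gate $u_l$ is *viable* if some $l'\ge l$ is chosen. Because the list was repeated, $u_1,\dots,u_n$ are viable under every plan. A gate or reader outside $K$ is *due* if it conflicts with some $o\in\{b_l,d_l\}$ such that $o,c_l\notin K$.

We call $(K,\mathcal P,p)$ *regular* if the following hold in all clauses.

- **(R1)** If $c_0\in K$, then $g\in K$.
- **(R2)** If $l\ge2$, $c_l\in K$ and $u_l$ is viable, then $u_l\in K$ or $d_{l-1}\in K$.
- **(R3)** If $c_l,u_l\in K$ and $u_l\ne p$, then $u_l$ is viable or $u_{l+1}\in K$.
- **(R4)** Every due reader is some $w_l$ with $l$ chosen and $\sigma=1$ on $I_l$.
- **(R5)** If a gate $u_l$ is due, then $c_l\notin K$, and $d_l\in K$ only if $l$ is chosen. Moreover, either $l\le n$, or $l$ is chosen and $K$ has no reader other than $p$.
- **(R6)** For every reader $y\in K\setminus\{p\}$, we have $\sigma^{I(y)}\in\mathcal W$, and $\sigma^{I(y)\cup I(y')}\in\mathcal W$ for every due reader $y'$ of any clause.

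**Lemma 17.** *With suitable plans, $V_0$ and $V_1$ are regular with pivot $*$, and each $S_z$ is regular with pivot $z$.*

**Lemma 18.** *Let $(K,\mathcal P,p)$ be regular, and let $z\in(K\cap Z)\cup\{*\}$ be different from $p$. Then $K$ is completed at $z$ by cliques $K'$ and $T$ such that $m\in T$ and $K'$ is regular with pivot $z$, for some plan.*

Both lemmas are proved in the appendix.

**Proposition 19.** *If $\varnothing$ is winning, then $G$ has a 3-atlas.*

*Proof.* Let $\mathcal K$ consist of the cliques of $G_0$ containing $m$, the cliques of Lemma 17, and all cliques obtained from the latter by iterating Lemma 18. We complete each $K\in\mathcal K$ at each $z\in K\cup\{*\}$ within $\mathcal K$.

- If $z\in L\cap V_i$, use $V_i$ and $S_z$.
- If $m\in K$, use $V_i$ and $S_z$ at $z\in Z\cap V_i$. Use $V_0$ and $V_1$ at $*$. Use the two cliques $(V_i\cap Z)\cup\{m\}$ at $m$.
- Otherwise Lemma 18 applies, unless $z$ is the pivot. At the pivot of $V_i$, use $V_{1-i}$ and $\{m\}$. At the pivot of $S_z$, with $z\in V_i$, use $V_i$ and $\{m,z\}$. At the pivot of a clique produced by Lemma 18, reuse the triple that produced it.

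The cliques $K\cup\{h_i\}$, for $K\in\mathcal K$ and $i=1,2,3$, form a 3-atlas of $G$. At a vertex of $G_0$, give the three cliques different vertices $h_i$. At $h_i$, use the completion at $*$ and give $h_i$ to all three. ∎

The graph $G$ is computable from the game in polynomial time. Lemma 14 and Propositions 16 and 19 therefore give EXPTIME-hardness. With Proposition 13, this proves Theorem 1(2).

## 6 Conclusion

In the two-sorted language of [8], a bound on the number of views is expressed by the standard axiom of bounded alternatives. Once the views are hidden inside unsafe knowledge, a bound of two still has a finite description, while a bound of three does not.

Two questions remain open. Our finite axiomatization for two views is far from economical, and a short one would be useful. For three views we have excluded bounded modal depth, but not an infinite axiomatization in finitely many variables.

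## A Proofs

### A.1 Proof of Lemma 17

Each of these cliques has a state that is constant, or is obtained from a constant state by flipping a singleton or a pattern. (The state of $S_s$ is $\iota$.) So the state lies in $\mathcal W$ by Lemma 15(1).

Conditions (R1) and (R2) hold for every plan. Each of these cliques that contains $c_0$ also contains $g$. For $l\ge2$, the only ones containing $c_l$ without $u_l$ are $S_{c_l}$ and $S_{d_{l-1}}$, and both contain $d_{l-1}$. We check the other conditions by cases.

- *$V_1$, and $S_z$ for $z=j^0,s,e,c_l$.* There is no gate, no reader other than the pivot, and nothing is due. Any plan works.
- *$S_g$ and $S_{u_l}$.* The state is constantly 1, and we take all patterns as the plan. The only due vertex is $u_1$, respectively $w_l$. It satisfies (R5), respectively (R4). Conditions (R3) and (R6) are vacuous.
- *$S_{w_l}$.* Take a plan containing $I_l$, by Lemma 15(2). The only due vertex is $u_l$. It satisfies (R5), since $c_l$ is absent, $l$ is chosen and the pivot is the only reader.
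- *$V_0$, $S_{b_l}$ and $S_{d_l}$.* The state is constantly 0, and we take all patterns. Every gate is viable. Nothing is due, because no gate or reader conflicts with both $b_l$ and $d_l$. Condition (R6) follows from Lemma 15(1), noting that flipping $I(s)$ gives $\bar\iota$.
- *$S_{j^1}$.* All gates and all $c_l$ are present, so nothing is due. If $j\notin\{r,q'\}$, then $e$ is present and (R3) holds for any plan. Otherwise take the plan of Lemma 15(3), under which every gate is viable. A reader $y$ in the clique has $j\notin I(y)$. So (R6) follows from Lemma 15(1), except when $y=s$. In that case $j=r$, and flipping $I(s)$ gives a constant state. ∎

### A.2 Proof of Lemma 18

Put $\sigma'=\overline{\sigma^{I(z)}}$. It lies in $\mathcal W$, by (R6) if $z$ is a reader. If $z$ is a reader, let $\mathcal P'$ be any plan for $\sigma'$. Otherwise let $\mathcal P'=\mathcal P$.

**Construction.** Build a set $X\subseteq V_0$ by the following steps, in order, *skipping any vertex outside $N[z]$*. Here "chosen" and "viable" refer to $\mathcal P'$.

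- **(X1)** Add $z$ if $z\in V_0$. Add all vertices $g$ and $c_l$ missing from $K$, and all readers due in $K$.
- **(X2)** If $z=u_l$ is a gate and $l$ is not chosen, add $c_l$.
- **(X3)** If $c_0\in X$, add $g$. If $c_l\in X$ and $u_l$ is viable, add $u_l$.
- **(X4)** If $c_l\notin X$, and either $z=w_l$, or $z=d_l$ with $l$ chosen, add $u_l$.
- **(X5)** If the gate $u_l$ is in $X$, $c_l\notin X$ and $\sigma'=0$ on $I_l$, add $w_l$.

Let $K'$ consist of the literals of $\sigma'$, the set $X$, and all $b_l,d_l$ that conflict with no member of $X$. There is one exception. If $z=d_0$, and $f\le n$ is the first chosen index of its clause, we *omit* $d_1,\dots,d_{f-1}$ in that clause.

The state $\sigma'$ vanishes on $I(y)$ for every reader $y\in X$. For $y=z$ and for (X5), this holds by construction. For a due reader, $\sigma=1$ on $I(y)$ by (R4), while $\sigma=0$ on $I(z)$. So $I(y)$ avoids $I(z)$, and $\sigma'=0$ on it. Hence $K'$ is a clique. It contains $z$, and $L\cap N[z]\subseteq K\cup K'$.

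The steps have the following consequence.

(‡) *If a gate $u_l$ is in $X$ and $c_l\notin X$, then either $z=w_l$, or $z\in\{u_l,d_l\}$ and $l$ is chosen.*

**The third clique.** Let $T$ consist of $z$ and $N[z]\setminus(K\cup K')$. It contains $m$ and avoids $L$. To see that it is a clique, take a conflict between some $o\in\{b_l,d_l\}$ and a gate or reader $y$, both in $N[z]\setminus K$. We show that $K'$ contains $o$ or $y$.

Suppose first that $c_l\notin K$, so that $y$ is due. A due reader is added in (X1). Let $y=u_i$ be a gate. By (R5), $c_i\notin K$. Also $u_i$ is viable under $\mathcal P'$: either $i\le n$, or $i$ is chosen and $z$ is not a reader. Since $y\in N[z]$, we have $z\ne b_i$. If $z=d_i$, then $i$ is chosen by (R5), and (X4) adds $y$. Otherwise (X1) adds $c_i$ and (X3) adds $y$.

Now suppose that $c_l\in K$. Then $c_l$ can enter $X$ only by (X2).

- *$o=b_0$.* Here $y=u_1$, and $g\in K$ by (R1). So $g,c_0\notin X$, and $b_0\in K'$ unless $y\in X$.
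- *$o=b_l$ with $l\geq1$.* We have $z\ne u_l,w_l$ because $o\in N[z]$, and $z\ne d_l$ because $c_l\in K$. Also $w_l$ is not due. Thus none of $c_l,u_l,w_l$ enters $X$, and $b_l\in K'$.
- *$o=d_l$.* Suppose that $o,y\notin K'$. Then either $z=u_l$ with $l$ not chosen, or $z=d_0$ with $1\le l<f$. In both cases $y=u_{l+1}$ is a viable gate, using (R3) in the first case. By (R2), $c_{l+1}\notin K$. So (X1) adds $c_{l+1}$ and (X3) adds $y$, a contradiction.

**Regularity of $(K',\mathcal P',z)$.**

*(R1) and (R2).* These follow from (X3). If $c_0\in X$, then $z\neq b_0$, so $g$ is not skipped. If $l\geq2$, $c_l\in X$ and $u_l$ is skipped, then $z=d_{l-1}\in K'$.

*(R3).* A gate $u_l\ne z$ with $c_l\in X$ can enter $X$ only by (X3), so it is viable.

*(R4).* The reader $s$ is never due. Neither is $e$, since $d_0$ and $d_{2n}$ are never omitted. If $w_l$ is due in $K'$, then $b_l,c_l,w_l\notin K'$, so $u_l\in X$. By (‡), $l$ is chosen and $z\in\{u_l,d_l\}$. Thus $\sigma'$ is constant on $I_l$, and it equals 1 there because (X5) did not add $w_l$. In particular, no reader is due in $K'$ when $z$ is a reader.

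*(R5).* Let the gate $u_l$ be due in $K'$. We consider the vertex that makes it due.

- If this is $b_l$, then $c_l,u_l\notin X$, so $w_l$ entered $X$ by (X1). If $z=w_l$, then (X4) adds $u_l$. Otherwise $w_l$ was due in $K$, so $b_l,c_l\notin K$. Then $c_l\notin X$ forces $z=d_l$. As $l$ is chosen by (R4), step (X4) again adds $u_l$. So this case does not occur.
- If it is $d_{l-1}$, with $l\ge2$, then $d_{l-1}$ was omitted. So $z=d_0$ and $l\le f$.
- If it is $b_0$, then $l=1$, $g\in X$ and $c_0\notin X$. So $g\notin K$, and $c_0\notin K$ by (R1). Thus $c_0$ was skipped and $g$ was not, which means $z=d_0$.

In both remaining cases, $z=d_0$ and $l\le f\le n$. The gate $u_l$ is viable and was not added, so $c_l\notin K'$. Finally, $d_l\in K'$ only if $l=f$, which is chosen.

*(R6).* A reader $y\in K'\setminus\{z\}$ was due in $K$ or was added by (X5).

Suppose that $z$ is not a reader. Then $I(y)\in\mathcal P'$, by (R4) for $K$ or by (‡). Any reader $y'$ due in $K'$ also has $I(y')\in\mathcal P'$. The two patterns are disjoint, since $\sigma'$ is 0 on the first and 1 on the second. So the definition of a plan gives (R6).

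Suppose that $z$ is a reader. By (‡), step (X5) adds no reader other than $z$, so $y$ was due in $K$. Then $(\sigma')^{I(y)}$ is the complement of $\sigma^{I(z)\cup I(y)}$, which lies in $\mathcal W$ by (R6) for $K$. No reader is due in $K'$, so the second requirement is vacuous. ∎
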